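# Stretched-Exponential Worst-Case Convergence Time of Pure Random Orthogonal Search (PROS) on Convex Totally Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pure Random Orthogonal Search (PROS) redraws one random coordinate uniformly and keeps the change if it is an improvement. Tong, Sung and Wong bounded its expected convergence time by a polynomial on additively separable Lipschitz functions. For totally separable functions they gave a convergence theorem but no rate. We study totally separable 1-Lipschitz functions on $[-1,1]^D$ with a unique minimizer. Without convexity, no bound in terms of $D$ and the tolerance $\epsilon$ exists. With convexity, the expected time is at most $\exp(O(D^{1/3}\ln^3(2D/\epsilon)))$ for $\epsilon\le1$. We also construct a strictly convex function in this class on which reaching error $D^{-2}$ takes $\exp(\Omega(D^{1/3}/\ln^{4/3}D))$ iterations with probability tending to one. Hence, for $\epsilon=D^{-\beta}$ with any fixed $\beta\ge2$, the worst-case expected time on the convex class is $\exp(D^{1/3+o(1)})$.

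**Keywords:** orthogonal search; PROS; totally separable functions; lower bounds; entropy compression

## 1. Introduction

PROS is a parameterless optimization algorithm due to Plevris et al. [1]. It changes one coordinate at a time, so separable functions are its natural domain. Tong, Sung and Wong [2] studied two such classes. For additively separable 1-Lipschitz functions on $[-1,1]^D$, their Theorem 3 bounds the expected convergence time by $2D^3/\epsilon$. For totally separable functions, in which the best value of each coordinate does not depend on the others, their Theorem 2 states only convergence in probability.

One might expect a polynomial bound for the second class too, at least under convexity. One sweep of golden-section searches then solves the problem in $O(D\ln(2D/\epsilon))$ evaluations. PROS accepts every move of a coordinate toward its optimal value and rejects every move away from it on the same side. The objective influences the run only through moves that jump across the optimal value.

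Polynomial bounds are known for related methods on quadratic or smooth convex objectives [3–5]. On bit strings, where no such jump is possible, single-bit local search optimizes every strictly monotone function in $O(D\ln D)$ expected steps [6]. Superpolynomial lower bounds are known when several bits change at once [7], or when the best value of a bit depends on the other bits [8]. We know of no earlier time bound, upper or lower, that settles whether PROS is polynomial on convex totally separable functions.

Our contributions are the following, all under Assumptions 1–3 below.

1. Without convexity, the expected time is unbounded already for $D=2$ and $\epsilon=1/6$ (Proposition 1).
2. With convexity, it is at most $\exp(O(D^{1/3}\ln^3(2D/\epsilon)))$ (Theorem 1).
3. A strictly convex example matches the exponent $1/3$ at $\epsilon=D^{-2}$ (Theorem 2). The worst case remains superpolynomial at $\epsilon=1$ (Corollary 2).

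The upper bound uses entropy compression, an idea of Moser [9] that Lengler, Martinsson and Steger [10] applied to hillclimbing. As in [10], the encoding is read backward in time. The lower bound first prescribes the comparisons and then finds a convex function that produces them. This follows the spirit of the convex interpolation results of de Finetti, Fenchel and Kannai, which Bolte and Pauwels [11] developed into counterexamples for other algorithms.

### Problem Formulation

Let $\Omega=[-1,1]^D$ and $f:\Omega\to\mathbb R$.

**Assumption 1.** $f$ has a unique minimizer $x^*$.

**Assumption 2.** $f$ is 1-Lipschitz in the Euclidean norm.

**Assumption 3.** $f$ is totally separable: for each $i$, the set $\arg\min_{x_i}f(x_i,x_{-i})$ does not depend on $x_{-i}$. By Assumption 1, this set is $\{x_i^*\}$.

PROS starts at a uniform point $x^{(0)}\in\Omega$. Each iteration draws a uniform coordinate $i$ and a uniform *proposal* $r\in[-1,1]$. It replaces $x_i$ by $r$ if this strictly decreases $f$. The convergence time is
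$$T_\epsilon=\min\{t:f(x^{(t)})-f(x^*)\le\epsilon\}.$$

## 2. Analysis of PROS on Totally Separable Functions

### 2.1. Non-Convex Functions

**Proposition 1.** *For $D=2$, $\mathbb E[T_{1/6}]$ is unbounded over the functions satisfying Assumptions 1–3.*

**Proof.** For $0<\delta<1/4$, let $\phi(r)=\min(|r|/\delta,\,2-|r|)$ and
$$3f(x)=\min(\|x\|_\infty,1/2)+\delta\phi(x_1)+\delta\phi(x_2).$$
The assumptions hold with $x^*=0$. With probability $1/4$, both initial coordinates exceed $1/2$ in absolute value. Until a proposal falls in $[-2\delta,2\delta]$, only moves that increase some $|x_i|$ are then accepted, and the error stays above $1/6$. Hence $\mathbb E[T_{1/6}]\ge1/(8\delta)$. □

### 2.2. Convex Functions

Let $f$ be convex and satisfy Assumptions 1–3, and let $0<\epsilon\le1$. Translate so that $x^*=0$ and $f(0)=0$. Each coordinate then ranges over an interval of length 2, and moving a coordinate toward 0 strictly decreases $f$.

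Fix any start with $c=f(x^{(0)})>\epsilon$. Let $N$ be the least power of two with $N\ge64D/\epsilon$, and put
$$\Lambda=\log_2N,\qquad k=\lceil D^{1/3}\rceil,\qquad J=2\Lambda+1,\qquad R=(2\Lambda J+1)k,$$
$$\delta=e^{-C_0k\Lambda^2},\qquad \eta=\delta^J,\qquad n=N^6,$$
where $C_0$ is a large absolute constant.

**Definition 1 (Robust Point).** Let $x[S]$ be $x$ with the coordinates in $S$ set to zero. The set $S$ is *admissible* if $|S|\le R$ and $|x_i|\ge N^{-3}$ for all $i\in S$. A point $x$ with $f(x)\le c$ is *robust* if $f(x[S])\ge c-\eta$ for every admissible $S$.

**Definition 2 (Predicted Value).** Let $i\notin A$. Let $z(r)$ equal $x$ on $A$, equal $r$ in coordinate $i$, and vanish elsewhere. The value $x_i$ is *predicted by $A$* if it lies in the interval $\{r:z(r)\in\Omega,\ f(z(r))\le c\}$, within $N\delta$ of an endpoint.

We show that a robust point soon loses many predicted values, and that random proposals cannot keep supplying them.

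**Lemma 1.** *For every robust $x$ there are a power of two $h\in[1/N,2D]$ and a set $B$ with $\sum_{i\in B}|x_i|\le4h$ such that the following holds. Put*
$$\ell=k\lceil40\Lambda D/h\rceil,\qquad \alpha=h/(\Lambda k^2),\qquad A=B\cup\{p:|x_p|\le\alpha\}.$$
*If PROS is at $x$, then with probability at least $1-kN^{-10}$ there are distinct coordinates $i_1,\dots,i_k$ such that:*

*(a) each of them changes during the next $\ell$ iterations;*

*(b) each $x_{i_l}$ is predicted by $A\setminus\{i_1,\dots,i_l\}$.*

**Proof.** Extend $f$ to a convex 1-Lipschitz function on $\mathbb R^D$. For admissible $S$, let $w$ be the least-norm subgradient at $x[S]$, and put $q_i(S)=w_i\,x[S]_i$. Then
$$\sum_iq_i(S)\ge f(x[S])\ge\epsilon/2,$$
so some $i$ satisfies $|x_i|\ge q_i(S)\ge1/N\ge\delta$. For $1\le j\le J$, define
$$U_j(S)=\{i:\ |x_i|\ge N^{-3},\ q_i(S')\ge\delta^j\text{ for some admissible }S'\supseteq S\},$$
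and let $h_j(S)=\sum_{i\in U_j(S)}|x_i|$. The set $U_j(S)$ is disjoint from $S$. The number $h_j(S)$ lies in $[1/N,2D]$ and does not increase when $S$ grows.

Start with $S=\emptyset$. Whenever an admissible extension by at most $k$ elements reduces some $h_j$ to less than half its value, make that extension. There are at most $2\Lambda J$ such steps, so the final set satisfies $|S|\le R-k$.

Since $J=2\Lambda+1$, some $j<J$ has $h_{j+1}(S)\le2h_j(S)$. Choose the power of two $h$ with $h\le h_j(S)<2h$, and let $B=U_{j+1}(S)$.

Given $i_1,\dots,i_{l-1}$, wait for a proposal strictly between $0$ and $x_i$ at some $i\in U_j(S\cup\{i_1,\dots,i_{l-1}\})$, and call that coordinate $i_l$. By the choice of $S$, each iteration ends the wait with probability at least $h/(4D)$. The wait therefore exceeds $\ell/k$ with probability at most $N^{-10}$. When it ends, either coordinate $i_l$ has already changed or the proposal is accepted. This gives (a).

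For (b), write $i=i_l$ and $A'=A\setminus\{i_1,\dots,i_l\}$, and define $z(r)$ using $A'$. Take an admissible $S'\supseteq S\cup\{i_1,\dots,i_{l-1}\}$ with $q_i(S')\ge\delta^j$.

Every $p\notin A'\cup\{i\}$ has $q_p(S')\le\delta^{j+1}$. Indeed, either $p\in S'$, or $p\notin B$ and $|x_p|>\alpha\ge N^{-3}$. For feasible $r=(1+\theta)x_i$ with $\theta>0$, the subgradient inequality at $x[S']$ now gives
$$f(z(r))\ge f(z(r)[S'])\ge c-\eta-D\delta^{j+1}+\theta\delta^j .$$
This exceeds $c$ when $\theta>(D+1)\delta$. On the other hand, $f(z(x_i))\le f(x)\le c$. Thus $x_i$ is within $2(D+1)\delta\le N\delta$ of an endpoint. □

**Lemma 2.** *With probability at least $1/2$, one of $x^{(0)},\dots,x^{(n-1)}$ is not robust.*

**Proof.** By Lemma 1 and Chernoff's bound, the following hold together with probability at least $3/4$:

- The conclusion of Lemma 1 holds at every robust iterate before time $n$.
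- For each of the at most $2\Lambda+1$ possible values of $\alpha$, at most $2\alpha n$ of the first $n$ proposals have $|r|\le\alpha$.

Suppose that both hold and that all $n$ iterates are robust. Some value of $h$ occurs at least $n/(3\Lambda)$ times. Among these times choose $M\ge n/(3\Lambda\ell)$ *snapshots*, at least $\ell$ apart. Since $\ell\le42k\Lambda D/h$, we have $Mk\ge2D$.

Label the initial values and the first $n$ proposals by $1,\dots,D+n$. Form a *record* containing:

- the snapshot times;
- the label of every initial or accepted value of absolute value at most $\alpha$, with the time at which it is replaced (capped at $n$);
- for each snapshot, the labels held by those $p\in B$ with $|x_p|>\alpha$, and the ordered labels held by $i_1,\dots,i_k$.

The second item involves at most $3\alpha n\le9\alpha\Lambda\ell M=O(\Lambda k^2M)$ labels, since $D\le k^3$. The third involves at most $M(4h/\alpha+k)=O(\Lambda k^2M)$ labels. So there are at most $\exp(C_1\Lambda^2k^2M)$ records with $M$ snapshots, where $C_1$ does not depend on $C_0$.

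Condition on the sequence of chosen coordinates. A record then specifies $Mk$ predicted labels, together with the labels that predict each of them. By (a), a label predicted at one snapshot is absent from all later snapshots.

Order the predictions from the last snapshot to the first, and within a snapshot from $i_k$ to $i_1$. The predicted labels are distinct, and each prediction uses only unpredicted labels and labels earlier in this order.

Fix a record with this ordering property. Reveal the unpredicted proposals first, and then the predicted ones in order. Each predicted proposal is uniform on an interval of length 2, so it meets its prediction with conditional probability at most $N\delta$. At most $D$ predicted labels are initial values. All the predictions therefore hold with probability at most $(N\delta)^{Mk/2}$.

For large $C_0$,
$$\sum_{M\ge1}e^{C_1\Lambda^2k^2M}(N\delta)^{Mk/2}\le\tfrac14,$$
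which proves the lemma. □

**Theorem 1.** *There is an absolute constant $C$ such that, for every convex $f$ satisfying Assumptions 1–3, every starting point and every $0<\epsilon\le1$,*
$$\mathbb E[T_\epsilon]\le\exp\!\big(CD^{1/3}\ln^3(2D/\epsilon)\big).$$

**Proof.** At a non-robust iterate $x$, take an admissible $S$ with $f(x[S])<c-\eta$. With probability at least $(N^{-3}/(4D))^R\ge N^{-4R}$, the next $|S|$ iterations move each $x_i$, $i\in S$, to a value between $0$ and $x_i/2$. The objective is then at most
$$f\big(\tfrac12(x+x[S])\big)\le c-\eta/2.$$
By Lemma 2, from any point with error above $\epsilon$, a block of $n+R$ iterations gains $\eta/2$ with probability at least $N^{-4R}/2$. The initial error is at most $2\sqrt D$. Hence
$$\mathbb E[T_\epsilon]\le2N^{4R}(n+R)\lceil4\sqrt D/\eta\rceil=\exp(O(k\Lambda^3)).\qquad\square$$

## 3. A Convex Function with Slow Convergence

The hard function is essentially the maximum of two functions on disjoint groups of coordinates, called banks. One bank holds the maximum almost constant. Meanwhile, tie-breaking terms make PROS tune the other bank to an exponentially close, slightly lower value. The first bank is then erased and the roles are exchanged.

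In this section $\Omega=[-1,1]^D$, the minimizer is 0, and the symbols of Section 2.2 are reused. We write $r^\pm=\max(\pm r,0)$.

### 3.1. Comparison Trees

**Definition 3 (Key).** A *key* is a nonnegative convex Lipschitz function on $\Omega$ that does not increase when a coordinate is moved toward 0 without crossing it.

The functions $x_i^\pm$ are keys. Keys are closed under nonnegative combinations, maxima and $\phi\mapsto(\phi-c)^+$. A strongly convex key satisfies Assumptions 1 and 3 with $x^*=0$.

**Definition 4 (Comparison Tree).** A *comparison tree* is a finite rooted tree. Each internal node carries a key $\phi$ and a partition of $\mathbb R$ into intervals (possibly single points), one for each child. A candidate $y$ is compared with $x$ as follows, starting at the root.

- If $\phi(y)\ne\phi(x)$, accept exactly when $\phi(y)<\phi(x)$.
- Otherwise pass to the child whose interval contains the common value.
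- At a leaf, accept exactly when $\|y\|<\|x\|$.

Every tree rejects an *outward* move, one that increases $|x_i|$ without changing its sign.

**Lemma 3.** *Take a tree with root key $g$, a finite Borel measure $\nu$ on pairs $(x,y)$, and $\gamma>0$. There is a strongly convex key $f$ such that:*

*(a) $f-g$ has supremum norm and Lipschitz constant at most $\gamma$;*

*(b) the test $f(y)<f(x)$ agrees with the tree outside a set of $\nu$-measure at most $\gamma$.*

**Proof.** A leaf is represented exactly by $\|x\|^2$. By induction, take strongly convex keys $f_r$ that represent the subtrees of the root with arbitrarily small total error.

Choose compact subsets $I_r$ of the root's intervals such that $g(x)\in\bigcup_rI_r$ outside a set of arbitrarily small $\nu$-measure. Choose smooth $\chi_r\ge0$ with $\sum_r\chi_r=1$ and $\chi_r=1$ on $I_r$. On $[0,\max g]\times\Omega$, put
$$P(v,x)=Cv^2+\sum_r\chi_r(v)f_r(x).$$

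Fix $(v_0,x_0)$. For some $\kappa>0$ independent of this point, we have $f_r(x)\ge\ell_r(x)+\kappa\|x-x_0\|^2$. Here $\ell_r$ is affine, has uniformly bounded coefficients, and equals $f_r$ at $x_0$. The function $\sum_r\chi_r(v)\ell_r(x)$ differs from its tangent plane at $(v_0,x_0)$ by
$$O\big(|v-v_0|^2+|v-v_0|\,\|x-x_0\|\big),$$
uniformly. For large $C$, the function $P-\frac\kappa2\|x\|^2$ therefore has a supporting affine function at every point, so it is convex.

For small $b>0$, the function $v+bP(v,x)$ is increasing in $v$. Hence $f(x)=g(x)+bP(g(x),x)$ is a strongly convex key, and it satisfies (a) when $b$ is small.

If $g(x)=g(y)\in I_r$, then $f(y)-f(x)=b(f_r(y)-f_r(x))$. If $g(x)\ne g(y)$, then $f$ orders the pair as $g$ does for all sufficiently small $b$. Dominated convergence gives (b). □

It thus suffices to build a tree under which the search is slow.

### 3.2. The Root Key

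Let $s$ be a large integer and $C_2$ a large absolute constant. Put
$$\lambda=\lceil800\ln s\rceil,\qquad \xi=e^{-s},\qquad a=(\lambda s)^{-3},\qquad u_i=x_i^+/a,$$
$$\tau=7s+\lambda^2s^2+12s(\lambda^2s+9s),\qquad m=\lceil C_2\tau^2/s\rceil,\qquad\zeta=\frac1{\tau+2s}.$$

A *register* consists of disjoint *pools* of coordinates $P_0,\dots,P_{4s}$, with $|P_0|=\lambda^2s^2$ and $|P_j|=\lambda^2s$ for $j\ge1$. Its value is
$$V=\sum_{j=0}^{4s}10^{-j}\max_{i\in P_j}u_i .$$
A *link* is a pair of registers, and its value $W$ is the larger of their two values. A *bank* consists of $12s$ ordered links and a *fuse* of $m$ further coordinates $z_i$. For a bank, define
$$G=\max_{k_1<k_2<\cdots}\sum_{q\ge1}2^{-q}W_{k_q},\qquad Z=\frac1m\sum_i\big(z_i^++z_i^-/\xi\big),$$
$$H=\xi^6\sum_ix_i^-+\xi^4\sum_P\max_{i\ne i'\in P}\big(u_i+u_{i'}-\tfrac32\big)^+ .$$
The maximum in $G$ runs over increasing sequences of links of any length. The sums in $H$ run over the bank's register coordinates and pools. Note that $0\le H\le s^{O(1)}\xi^4$. The key of the bank is
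$$G+\big(H+\xi^3(Z-\zeta)\big)^+ .\tag{1}$$
The term $H$ will protect the links, and $Z$ will act as a clock that eventually switches this protection off.

We use two banks, numbered 0 and 1, and a *starter*. The starter is a fuse of $m$ coordinates with $Z=\frac2m\sum_i|z_i|$ and key $s^7(Z-\zeta)^+$. The root key $g$ is the maximum of these three keys. It has $g(0)=0$ and Lipschitz constant $O(s^{5.5})$.

The construction uses $O(\lambda^4s^3)$ coordinates. Given a large $D$, take the largest $s$ that fits and leave the remaining coordinates to the leaves of the tree. Then
$$s=\Theta(D^{1/3}/\ln^{4/3}D),\qquad s^3\le D.\tag{2}$$

### 3.3. The Tie-Breaking Rules

Subtrees on disjoint sets of coordinates are combined by attaching one at every leaf of the other. Since a move changes one coordinate, each subtree governs its own set. Call a proposal *small* if it lies in $(0,a]$. For a target $c\in[1,1.1]$, we use four rules.

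**Clear** uses the key $x_i^+$. A positive coordinate accepts any negative proposal and then stays negative.

**Admit** uses $(x_i-a)^+$ and then $x_i^-$. Starting from a negative value, $x_i^+$ equals the least small proposal received, or 0 if there has been none.

**Scan** treats the pools $P_0,\dots,P_{4s}$ of a register in turn. Suppose $i_0,\dots,i_{j-1}$ have been selected, and put $\sigma=\sum_{l<j}10^{-l}u_{i_l}$. Go through $P_j$ in a fixed order, applying to each $i$ first Admit and then the key $\sigma+10^{-j}u_i$. If the value of this key lies in
$$[\,c-1.1\cdot10^{-j-1},\ c-10^{-j-1}\,],$$
select $i_j=i$, apply Clear to the rest of $P_j$, and go to the next pool. If no coordinate is selected, apply Clear to all later pools. The *backward* scan reverses the order within each pool.

Under either scan, each coordinate behaves as under Admit or Clear. By induction, $r=10^j(c-\sigma)$ lies in $[1,1.1]$, and the selection test is equivalent to
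$$u_i\in[r-0.11,\ r-0.1]\subseteq[0.89,1].\tag{3}$$

**Guard** uses the key $(V-c)^+$ of a register. If it is positive, apply Clear to the register. If it is zero, use the register's terms of $H$ as the key.

A *timetable* divides $[7s,\tau)$ into stages. It begins with one stage of length $\lambda^2s^2$. Then each link in turn receives four stages:

| Period | Nominal length | Rule for both registers of the link |
|---|---|---|
| Before its first stage | | Clear on $P_0$, Admit elsewhere |
| First stage | $\lambda^2s$ | Admit everywhere |
| Second stage | $3s$ | Forward scan |
| Third stage | $3s$ | Backward scan |
| Fourth stage | $3s$ | Guard |
| All later stages | | Guard |

Let *unit* 0 be the starter, and let unit $n\ge1$ be bank $n\bmod2$. Write $g_n$ for the key of unit $n$ and $Z_n$ for its fuse function. Put $K=\lceil e^{s/4}\rceil$, $c_n=1.1-n\xi$, and
$$L_0(\rho)=s^7(1/\rho-\zeta),\qquad L_n(\rho)=c_n+\xi^3(1/\rho-\zeta)\quad(n\ge1).$$
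The level $L_0(\tau)=\Theta(s^4/\lambda^4)$ exceeds every possible value of a bank key. Also, $L_n(\tau)>c_{n+1}+2\xi^2>L_{n+1}(7s)$.

The root branches on the value of $g$ as follows, for $0\le n<K$. Bank coordinates with no named rule are under Clear.

- **Start:** if $g>L_0(7s)$, use the key $Z_0$.
- **Building in cycle $n$:** if $L_n(\rho')<g\le L_n(\rho)$ for a stage $[\rho,\rho')$, use the key $Z_n$. Apply that stage's rules to the registers of unit $n+1$, with target $c_{n+1}$.
- **Handover $n$:** if $L_{n+1}(7s)<g\le L_n(\tau)$, use $g_{n+1}$ and then $Z_{n+1}$ on unit $n+1$. Use $Z_n$ on the fuse of unit $n$.

All lower values lead to a leaf.

### 3.4. Analysis of the Construction

Run the search with the tree as its acceptance rule. Let each coordinate receive proposals from an independent Poisson process of unit intensity on $[0,\infty)\times[-1,1]$. The resulting sequence of proposals has the law used by PROS.

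Put $t_0=0$, and let $t_{n+1}$ be the first time with $g\le L_n(\tau)$. The *age* in cycle $n$ is the time elapsed since $t_n$.

**Definition 5 (Good Link).** Consider a link of unit $n+1$ whose first and second stages have nominal starting ages $\rho_1$ and $\rho_2$. Coordinates in its pools $P_0$ *open* at age $\rho_1$, and the others at age $7s$. The *offer* of a coordinate is its least small proposal between opening and age $\rho_2-s$, or 0 if there is none. The link is *good* if:

- **(G1)** it receives no small proposal at ages in $[6s,8s]\cup[\rho_1-s,\rho_1+s]\cup[\rho_2-s,\rho_2+7s]$;
- **(G2)** in both registers, the forward scan applied to the offers selects a coordinate in every pool;
- **(G3)** no selected coordinate receives a small proposal at ages in $[\rho_2-s,3\tau]$.

For $n\ge1$, let $\hat Z_n(t)$ be the average, over the fuse of unit $n$, of the least positive proposal received at ages in $(0,t]$. A missing proposal counts as 1. Let $\hat Z_0(t)$ be $Z_0$ at time $t$. Each starter coordinate simply keeps the smallest absolute value it has seen.

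**Lemma 4.** *With probability $1-o(1)$, (E0) holds, and (E1)–(E3) hold in every cycle $n<K$ with $t_n<\infty$.*

- **(E0)** *Up to time $2K\tau$, no initial value or proposal has $|r|<\xi$, and no two proposals have $(r+r')/a\in(\frac32,\frac32+\xi)$.*
- **(E1)** *In each age interval of length $s$ in $[0,3\tau]$, every coordinate receives proposals of both signs.*
- **(E2)** *$|1/\hat Z_n(t)-t|\le s/2$ for $s\le t\le2\tau$.*
- **(E3)** *At least $6s$ links of unit $n+1$ are good.*

**Proof.** The expected number of violations of (E0) is at most $s^{O(1)}K^2\xi=o(1)$. By the strong Markov property, it suffices to show that (E1)–(E3) fail in a given cycle with probability at most $s^{O(1)}e^{-s/2}$.

For (E1), take a union bound over coordinates, signs and consecutive blocks of length $s/2$.

For (E2), $\hat Z_n(t)$ averages $m$ independent nonnegative variables. Each has mean $(1+O(1/t))/t$ and is stochastically dominated by an exponential variable of mean $1/t$. By Bernstein's inequality, a relative deviation above $s/(16\tau)$ has probability at most $2\exp(-\Omega(ms^2/\tau^2))\le e^{-s}$. Apply this at integer ages and use monotonicity between them.

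For (E3), condition (G1) fails with probability $O(\lambda^2s^2\cdot as)=O(1/\lambda)$. Given the earlier pools, a coordinate open for time $d$ has an offer satisfying (3) with probability at least $(ad/100)e^{-ad}\ge ad/200$. Every pool has $|P|ad\ge\lambda/2$, so it fails with probability at most $e^{-\lambda/400}\le s^{-2}$. Thus (G2) fails with probability $O(1/s)$. Given the offers, (G3) fails with probability $O(sa\tau)=O(1/\lambda)$.

Links are therefore good independently, each with probability $1-o(1)$. Hence (E3) fails with probability at most $2^{12s}\,o(1)^{6s}\le e^{-s}$. □

From now on we assume the event of Lemma 4, and the argument is deterministic.

Call a register *intact* if its selected coordinates have $u_i\in[0.89,1]$, its pair terms in $H$ vanish, and $c-\xi^8\le V\le c$. Its other coordinates then have $u_i\le0.61$.

**Lemma 5.** *Suppose both registers of a link are intact. Consider a move that is neither outward nor a small proposal at a selected coordinate. If it would destroy intactness, then it would strictly increase both $H$ and $G+H$.*

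**Proof.** There are two cases.

If a selected coordinate becomes negative, then $H$ rises by at least $\xi^7$, by (E0). The other register is unchanged, so $W$, and hence $G$, falls by at most $\xi^8$.

Otherwise an unselected coordinate makes its pair term with the selected one positive. By (E0), $H$ rises by at least $\xi^5-\xi^6$, while $G$ does not fall. □

**Lemma 6.** *For every $0\le n<K$, we have $|t_{n+1}-t_n-\tau|\le s$. At time $t_{n+1}$, unit $n+1$ has only negative fuse coordinates, has $V\le c_{n+1}$ in every register, and has intact registers in all good links.*

**Proof.** We use induction on $n$.

*Step 1: unit $n$ acts as a clock.* From $t_n$ through handover $n$, the fuse of unit $n$ accepts a move exactly when it decreases $Z_n$, apart from ties of probability zero. Indeed, with the other coordinates fixed, all earlier keys are nondecreasing functions of $Z_n$.

For $n\ge1$ this fuse starts negative, and by (E0) a negative value contributes at least $1/m$. Thus $Z_n\ge\hat Z_n$, with equality from age $s$ on by (E1).

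Call a time in $[t_n,t_{n+1}]$ *regular* if its age is at most $\tau+s$ and no move increasing $g_n$ has been accepted since $t_n$. Such moves are rejected throughout handover $n-1$, and whenever $g=g_n$.

At regular times $Z_n>\zeta$ by (E2). For $n\ge1$, formula (1) then shows that $G+H$ has not increased since $t_n$, so it is at most $c_n+s^{O(1)}\xi^4$. By Lemma 5 and (G3) of the previous cycle, the good links are still intact. Hence
$$G\ge(c_n-\xi^8)(1-2^{-6s})\ge c_n-3\xi^4.$$
It follows that $|g_n-L_n(1/Z_n)|\le s^{O(1)}\xi^4$. This also holds for $n=0$.

Changing $\rho\in[7s,\tau]$ by $s/2$ changes $L_n(\rho)$ by far more than this error. So (E2) gives, at regular times and for all $\rho\in[7s,\tau]$,
$$g_n>L_n(\rho)\ \text{ at ages}\le\rho-s,\qquad g_n<L_n(\rho)\ \text{ at ages}\ge\rho+s.\tag{4}$$

*Step 2: the previous unit is erased.* Let $n\ge1$. By (4) and $g\ge g_n$, handover $n-1$ remains in force through age $6s$.

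Age $4s$ of cycle $n$ is age at least $\tau+3s$ of cycle $n-1$. From then until the handover ends, $1/Z_{n-1}\ge\tau+\frac52s$. If $n=1$, the starter key is zero from then on forever.

If $n\ge2$, the second term of (1) vanishes for unit $n-1$, whatever its registers hold. Since $G$ is nondecreasing in the positive parts, the root never overrules Clear. By (E1), all register coordinates of that bank are negative by age $5s$.

For $n=0$ and $n=1$, the register coordinates of unit $n+1$ were made negative by time $s$, while the starter dominated, and have remained so.

In every case, from age $5s$ until building begins, $g=g_n$ and all register coordinates of unit $n+1$ are negative.

*Step 3: building stays below the maximum.* Write $c=c_{n+1}$. Suppose that the rules for unit $n+1$ accept, for the first time during building, a candidate with $g_{n+1}\ge L_n(\tau)$.

Until that moment, $g=g_n$ and the root has not overruled these rules. By (4), every stage boundary so far was reached within $s$ of its nominal age. Every completed stage therefore lasted at least $s$.

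By (E1), Guard brings a register to $V\le c$ within time $s$, and then keeps it there. In the candidate, all earlier links thus have $W\le c$. The link being processed, if any, has $W\le10/9$. All later links have $W\le1/9$, because their pools $P_0$ are negative.

A sequence in the definition of $G$ that has the current link in position $q$ contributes at most
$$c\,(1-2^{1-q})+2^{-q}\big(\tfrac{10}9+\tfrac19\big)\le c.$$
Every other sequence also contributes at most $c$. Since $Z\le1/\xi$, we obtain $g_{n+1}\le c+2\xi^2<L_n(\tau)$, a contradiction.

Therefore $g=g_n$ throughout building, the rules are obeyed, and all stage boundaries are reached within $s$ of their nominal ages. This proves the claims about $t_{n+1}$, the fuse and $V\le c$.

*Step 4: good links become intact.* By (G1), when the forward scan of a good link begins, each $x_i^+$ equals its offer. No small proposal arrives during either scan.

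The selected coordinates therefore stay fixed. By (E1), the forward scan makes every coordinate after the selected one in each pool negative. These coordinates fail test (3), so the backward scan makes the same selections and clears the remaining coordinates.

Only the selected coordinates are now positive, and $0\le c-V\le1.1\cdot10^{-4s-1}\le\xi^8$. Both registers are intact. Guard rejects every move that increases their terms of $H$, so Lemma 5 and (G3) keep them intact until $t_{n+1}$. □

**Theorem 2.** *There is an absolute constant $c'>0$ such that, for every sufficiently large $D$, some strictly convex $f$ satisfying Assumptions 1–3 has*
$$\Pr\Big[T_{D^{-2}}>\exp\big(c'D^{1/3}/\ln^{4/3}D\big)\Big]=1-o(1).$$

**Proof.** By Lemmas 4 and 6, with probability $1-o(1)$ the search driven by the tree completes $K$ cycles, each containing at least two iterations. Before $t_K$ we have $g>L_{K-1}(\tau)>1.09$. Hence $g(x^{(t)})>1.09$ for all iterations $t\le K$.

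Let $\nu$ be the sum of the laws of the pairs (current point, candidate) over the first $K$ iterations of that search. Apply Lemma 3 with $\gamma=1/s$ to obtain $\tilde f$. Using the same random draws, PROS on $\tilde f$ makes the same first $K$ decisions with probability at least $1-1/s$. Its error then exceeds $1.09-2/s>1$ throughout.

For large $s$, the function $f=\tilde f/s^6$ is 1-Lipschitz and gives the same run. Its error stays above $s^{-6}\ge D^{-2}$. The theorem follows from (2) and $K\ge e^{s/4}$. □

**Corollary 1.** *For fixed $\beta\ge2$, the supremum of $\mathbb E[T_{D^{-\beta}}]$ over convex functions satisfying Assumptions 1–3 is $\exp(D^{1/3+o(1)})$.*

**Proof.** Combine Theorems 1 and 2, using $T_{D^{-\beta}}\ge T_{D^{-2}}$. □

**Corollary 2.** *For every sufficiently large $D$, some convex function satisfying Assumptions 1–3 has $T_1\ge\exp(D^{1/15-o(1)})$ with probability $1-o(1)$.*

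**Proof.** Take the largest $d$ with $64d^5\le D$. Split the coordinates into $M=64d^4$ blocks with sizes in $[d,2d]$. Sum the functions of Theorem 2 over the blocks and divide by $\sqrt M$. The assumptions are preserved, and each block runs PROS on its own function.

By Theorem 2 and Markov's inequality, with probability $1-o(1)$ at least half the blocks have error above $(2d)^{-2}$ after $\exp(d^{1/3-o(1)})$ iterations. The total error then exceeds $\sqrt M/(8d^2)=1$. □

## 4. Future Work

The exponent is determined here only for tolerances $D^{-\beta}$ with $\beta\ge2$. At constant tolerance our bounds place it between $1/15$ and $1/3$. The hard function comes with no smoothness bound and an extremely small modulus of strong convexity, so the dependence on conditioning is a separate question. Our proofs use uniform proposals, and we have not extended them to the triangular and quadratic variants of [2].

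## 5. Conclusions

The polynomial bound of [2] for additively separable functions cannot be extended to totally separable functions, even strictly convex ones. Convexity does, however, give a bound that is subexponential in the dimension at inverse-polynomial tolerance. For convex functions satisfying Assumptions 1–3 and tolerance $D^{-\beta}$ with fixed $\beta\ge2$, the worst-case expected convergence time of PROS is $\exp(D^{1/3+o(1)})$.
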